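\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\title{Block-scaled priors: a predictive characterization for infinite trait allocations with multiple groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Stable transform-scaled process (T-SP) prior of Beraha and Favaro, the posterior number of ``new'' traits is negative-Binomial, and it is governed by the sample size and the number of distinct observed traits. We extend this result to any number of partially exchangeable groups, and we prove a converse. We consider trait processes with i.i.d.\ labels, finitely many traits per observation, and display probabilities that are less than one and determine the score distribution. The prior is arbitrary, except that each group has infinitely many traits, and each set of groups has either almost surely none or almost surely infinitely many in common. We show that the one-step probabilities of discovering a trait depend only on the sample sizes and on the Venn diagram of the observed traits if and only if the prior is Poisson up to one random factor for each connected block of trait-sharing groups. In that case only the block totals matter. In particular, if infinitely many traits are common to all of $g\geq2$ groups, then a prediction based on the numbers of distinct traits in each group must ignore these numbers. This answers, in the negative, a question of Beraha and Favaro on hierarchical T-SP priors. Under an identifiability condition, we also determine all hierarchical T-SP priors that predict from the pooled number of distinct traits.
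\end{abstract}

\section{Introduction}\label{sec1}

In a trait allocation, each observation is a finite collection of traits with integer levels of association, such as the words of a document with their counts. A Bayesian nonparametric (BNP) model assigns an unknown parameter to each of infinitely many traits. A central task is then to predict how many ``new'' traits, absent from the sample, will appear in further observations. The prior decides which aspects of the sample enter this prediction. Under completely random measure (CRM) priors, only the sample size does \citep{Jam17}.

\citet{BF23} introduced transform-scaled process (T-SP) priors to remove this restriction. Their main result, Theorem 2.4, gives the posterior and predictive distributions as mixtures over a latent variable. In the Stable case it yields a negative-Binomial number of new traits, which depends on the sample size and on the number of distinct traits. They also defined hierarchical T-SP (hT-SP) priors for data divided into groups. At the end of their Section 3.1, they left open the problem of finding hT-SP priors whose prediction uses only the group sample sizes and the number of distinct traits in each group.

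\subsection{Our contributions}

We solve this problem as a special case of a classification in which the prior is not assumed to be built from CRMs, to be conditionally Poisson, or to have moments. The assumptions, (A1)--(A3) in Section \ref{sec2}, are those listed in the abstract. The main one is that a set of groups has either no traits or infinitely many traits in common. We summarize the sample by its Venn diagram, which counts, for each set $S$ of groups, the traits observed in exactly the groups of $S$. It determines the pooled, the group-specific and the shared numbers of distinct traits.

We call a prior block-scaled if it is Poisson given one random multiplicative factor for each connected block of trait-sharing groups. Theorem \ref{teo:post} gives the posterior and predictive distributions of these priors, and it contains the Stable T-SP prediction rule as a one-group case. That calculation is standard. Our main result is the converse, Theorem \ref{teo:main}: if the probability that the next observation in each group displays a new trait depends only on the sample sizes and the Venn diagram, then the prior is block-scaled. It suffices to assume this for large samples without low frequencies. Hence the class does not grow if the prediction may also use the numbers of traits seen once, twice, or up to any fixed number of times in a group.

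It follows that a prediction based on the group-specific counts can use the count of a group only if that group shares no trait with any other (Corollary \ref{cor:groups}). For hT-SP priors with at least two groups, the problem of \citet{BF23} therefore has only trivial solutions, whose predictions depend on the sample sizes alone. The pooled count does work: Stable hT-SP priors give a negative-Binomial rule based on it. For identifiable kernels, only L\'evy densities that are power laws on the relevant range predict from the pooled count (Theorem \ref{teo:htsp}).

\subsection{Related works}

For species sampling, \citet{DeB15} classified priors according to the information used by the discovery probability. For binary features in one group, \citet{Bat18} characterized the product-form models. \citet{CF21} and \citet{Cam24} characterized the Stable case among the scaled processes of \citet{JOT15}, under smoothness conditions. The closest result to ours is Theorem 4 of \citet{BCG25}: in one group, the law of the whole process of new features depends only on the sample size and the number of observed features if and only if the prior is a mixed Poisson or mixed binomial process. That theorem allows informative labels and finitely many features, which we do not. Our hypothesis concerns a single probability for each group instead of the law of a process, and the number of groups is arbitrary. Our Lemma \ref{lem:product} is a variant of the Palm characterization of mixed Poisson processes, which goes back to \citet{Kal73}.

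For multiple groups, \citet{Ghi25} and \citet{Sto26} give posterior analyses of priors based on completely random vectors, including Gamma-mixed versions with finitely many traits. We know of no earlier converse in this setting. The one-group arguments do not carry over, because the Venn diagram changes even when no new trait is discovered: an old trait may appear in a further group. A condition on one-step predictions therefore cannot be iterated. We get around this by showing that the numbers of rare traits common to different sets of groups in a block all grow with the same random factor.

\subsection{Organization of the paper}

Section \ref{sec2} introduces block-scaled priors, and states their posterior analysis and their characterization. Section \ref{sec3} treats hT-SP priors, and Section \ref{sec4} discusses consequences and limitations. All proofs are in the appendices.

\section{Block-scaled priors for trait allocations}\label{sec2}

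Let $F=\{1,\dots,g\}$ be the set of groups, and let $\mu_j=\sum_{k}\tau_{j,k}\delta_{W_k}$ for $j\in F$. The labels $W_k$ are i.i.d.\ from a nonatomic distribution and independent of the jumps $\tau_{j,k}\geq0$. The $i$-th observation of group $j$ is $Z_{j,i}=\sum_kA_{j,i,k}\delta_{W_k}$, where, given $(\mu_1,\dots,\mu_g)$, the scores are independent and
\begin{equation}\label{eq:model}
A_{j,i,k}\sim G_A(\cdot\,;\tau_{j,k}).
\end{equation}
Here $G_A(\cdot\,;\tau)$ is a distribution on $\N_0$. A trait is displayed when its score is positive, which has probability $\pi_A(\tau)=1-G_A(0;\tau)$. We set $\pi_A(0)=0$, and we say that trait $k$ is \emph{present} in group $j$ if $\tau_{j,k}>0$. Our assumptions are the following.
\begin{itemize}
\item[(A1)] The function $\pi_A$ is one-to-one, with values in $[0,1)$.
\item[(A2)] Each observation displays finitely many traits, almost surely (a.s.).
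\item[(A3)] For each nonempty $S\subseteq F$, the number of traits present in all the groups of $S$ is either a.s.\ zero or a.s.\ infinite. In the latter case $S$ is called \emph{shared}. Each singleton $\{j\}$ is shared.
\end{itemize}
Assumption (A1) holds for the Bernoulli, Poisson and negative-Binomial scores of \citet{BF23}, and (A3) holds for all their T-SP and hT-SP priors. Join two groups by an edge if they form a shared set. The connected components of this graph are the \emph{blocks}.

We describe trait $k$ by its vector of rates $Y_k=(-\log(1-\pi_A(\tau_{j,k})))_{j\in F}$. By (A1), a prior is then the law of the point process $\Psi=\sum_k\delta_{Y_k}$ on $E=[0,\infty)^g\setminus\{0\}$. By the Borel--Cantelli lemmas, (A2) means that $X=\sum_kY_k$ is a.s.\ finite. Almost surely, each point of $\Psi$ belongs to $E^C=\{y\in E:y_j=0\text{ for }j\notin C\}$ for some block $C$. We write $|y|=\sum_jy_j$, and $e_j$ for the $j$-th unit vector.

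A sample of size $n=(n_1,\dots,n_g)\in\N^g$ displays $k_n$ distinct traits. Let $m_{j,l}$ be the number of observations of group $j$ that display the $l$-th of them, and call $\{j:m_{j,l}>0\}$ its \emph{type}. The \emph{Venn diagram} lists the number of traits of each type. It determines the number $K_j$ of distinct traits observed in group $j$, and the number $k_C$ of distinct traits observed in block $C$. For $m\in\N_0^g$, let $U_n^m$ be the number of traits that are absent from the whole sample and appear in an additional sample of size $m$. The \emph{discovery probabilities} are
\[
D_j=\Pr(U_n^{e_j}>0\mid\text{sample}),\qquad j\in F.
\]

\subsection{A review of T-SP priors}\label{sec:review}

Let $\theta>0$, and let $\rho_0$ be a L\'evy density with $\int\rho_0(s)\dd s=\infty$ and $\int\min(1,s)\rho_0(s)\dd s<\infty$. A T-SP prior involves a diffeomorphism $T$ from $(0,1)$ onto an interval of positive numbers, and a latent variable $\Delta>0$ with a density. The law of $\Delta$ is a reweighting of that of the largest jump of a CRM with L\'evy density $\theta\rho_0$. By Lemma A.1 of \citet{BF23}, the jumps of a T-SP are the $T(u_k)$'s where, given $\Delta=\zeta$, the $u_k$'s form a Poisson process on $(0,1)$ with intensity $\theta\zeta\rho_0(\zeta u)\dd u$. Under an hT-SP prior, the $\tau_{j,k}$'s are drawn independently from densities $f_\tau(\cdot\,;T(u_k),r_j)$.

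Let $\kappa(\cdot\mid u)$ be the law of $Y_k$ given $u_k=u$. The non-hierarchical prior is the case in which $g=1$ and $\kappa(\cdot\mid u)$ is a point mass. In both cases, given $\Delta=\zeta$, the process $\Psi$ is Poisson with intensity
\begin{equation}\label{eq:nuzeta}
\Lambda_\zeta(\dd y)=\theta\int_0^1\kappa(\dd y\mid u)\,\zeta\rho_0(\zeta u)\,\dd u .
\end{equation}
There are infinitely many traits, and each of them is present in every group. Thus (A3) holds, with a single block.

\subsection{Block-scaled priors: definition and posterior analysis}

\begin{definition}\label{def:block}
A prior satisfying (A3) is block-scaled if, conditionally on a vector $\gamma=(\gamma_C)$ of positive random variables indexed by the blocks, $\Psi$ is a Poisson process with intensity $\sum_C\gamma_C\nu_C$. Here $\nu_C$ is a nonrandom measure on $E^C$ with $\int\min(1,|y|)\nu_C(\dd y)<\infty$, and the law $\Pi$ of $\gamma$ is arbitrary.
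\end{definition}

Set $\psi_C(t)=\int(1-e^{-t\cdot y})\nu_C(\dd y)$. For an array $a=(a_{j,i})$ of scores, let $L(a\mid y)$ be the probability that a trait with rates $y$ receives these scores in the sample. We write $\mathrm{NB}(c,p)$ for the distribution with masses $\Gamma(c+x)p^c(1-p)^x/(\Gamma(c)x!)$, $x\in\N_0$.

\begin{theorem}\label{teo:post}
Assume (A1), and consider a sample of size $n$ from \eqref{eq:model} under a block-scaled prior. Let the $l$-th observed trait have scores $a_l$ and belong to block $C_l$. The posterior distribution of $\gamma$ is proportional to
\begin{equation}\label{eq:postgamma}
\prod_C\gamma_C^{k_C}e^{-\gamma_C\psi_C(n)}\;\Pi(\dd\gamma).
\end{equation}
Moreover, given $\gamma$ and the sample:
\begin{itemize}
\item[i)] $\Psi$ is distributed as $\Psi'+\sum_{l=1}^{k_n}\delta_{Y_l^*}$, with independent terms. The process $\Psi'$ of unobserved traits is Poisson with intensity $e^{-n\cdot y}\sum_C\gamma_C\nu_C(\dd y)$, and the law of $Y^*_l$ is proportional to $L(a_l\mid y)\nu_{C_l}(\dd y)$;
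\item[ii)] $U_n^m$ is Poisson with mean $\sum_C\gamma_C\{\psi_C(n+m)-\psi_C(n)\}$.
\end{itemize}
If the $\gamma_C\sim\mathrm{Gamma}(c_C,1)$ are independent, then the posterior law of $U_n^m$ is the convolution over $C$ of the laws $\mathrm{NB}\big(c_C+k_C,\,\{1+\psi_C(n)\}/\{1+\psi_C(n+m)\}\big)$.
\end{theorem}

The proof is in Appendix \ref{app:post}. Our main theorem shows that no other prior predicts from the Venn diagram.

\begin{theorem}\label{teo:main}
Let $g\geq1$, and consider \eqref{eq:model} with any prior such that (A1)--(A3) hold. The following are equivalent:
\begin{itemize}
\item[i)] there is an integer $R\geq1$ such that, whenever $n_1,\dots,n_g\geq R$, each $D_j$ coincides a.s.\ with a function of $n$ and of the Venn diagram on the event that all the nonzero frequencies $m_{j',l}$ are at least $R$;
\item[ii)] the prior is block-scaled;
\item[iii)] for every $n$, the posterior law of the process of rates of the unobserved traits depends on the sample only through $n$ and the block totals $(k_C)$.
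\end{itemize}
\end{theorem}

The proof is in Appendices \ref{app:prelim}--\ref{app:main}. For $R=1$, condition i) simply says that the $D_j$'s are functions of $n$ and of the Venn diagram. When there is one block, the theorem reduces the $2^g-1$ entries of the diagram to their sum $k_n$. Since $k_n$ cannot be recovered from $(K_1,\dots,K_g)$, the group-specific counts are more restrictive still.

\begin{corollary}\label{cor:groups}
Under (A1)--(A3), the $D_j$'s are functions of $n$ and $(K_1,\dots,K_g)$ for all $n$ if and only if the prior is block-scaled and $\gamma_C$ is a.s.\ constant for every block $C$ with at least two groups. In particular, if $g\geq2$ and there is a single block, this happens if and only if $\Psi$ is a Poisson process, and then the $D_j$'s depend on $n$ alone.
\end{corollary}

The proof is in Appendix \ref{app:cor}.

\subsection{Examples}

\subsubsection{One group}
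For $g=1$, the Venn diagram is $k_n$. Under (A1)--(A3), the discovery probability is thus a function of $(n,k_n)$ exactly when the jumps are Poisson with a randomly multiplied intensity. For the Stable T-SP, $\rho_0(s)=\alpha s^{-1-\alpha}$ and \eqref{eq:nuzeta} has this form with $\gamma=\theta\Delta^{-\alpha}$. Taking $\Delta^{-\alpha}\sim\mathrm{Gamma}(c,\theta)$ in Theorem \ref{teo:post} gives the negative-Binomial rules in Section 2.3 of \citet{BF23}.

\subsubsection{Finitely many traits}\label{sec:finite}
Assumption (A3) cannot simply be dropped. Let $g=2$, let $\beta$ be a probability measure on $(0,\infty)$, and let $\gamma$ be a Gamma variable. Given $\gamma$, let $\Psi$ be Poisson with intensity $\beta\otimes\delta_0+\delta_0\otimes\beta+\gamma\,\beta\otimes\beta$. Put $q_j=\int e^{-n_jy}\beta(\dd y)$. If the sample has $v_1$, $v_2$ and $v_{12}$ traits of types $\{1\}$, $\{2\}$ and $\{1,2\}$, then the likelihood of $\gamma$ is proportional to
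\[
e^{-\gamma(1-q_1q_2)}(1+\gamma q_2)^{v_1}(1+\gamma q_1)^{v_2}\gamma^{v_{12}} .
\]
Hence the $D_j$'s are functions of $n$ and of the Venn diagram. However, both the discovery probability given $\gamma$ and the ratio $\gamma/(1+\gamma q_2)$ are strictly increasing in $\gamma$. A single trait of type $\{1,2\}$ therefore gives a larger $D_j$ than a single trait of type $\{1\}$, so the pooled count is not sufficient.

\section{Hierarchical T-SP priors and group-specific counts}\label{sec3}

We return to the problem of \citet{BF23}. They call a trait new if it is absent from the whole sample, as in the definition of $D_j$. We also consider the probability $D_j^{\mathrm{loc}}$ that the next observation of group $j$ displays a trait not yet observed \emph{in group $j$}.

We say that $\kappa$ is \emph{identifiable} if a locally finite measure $\lambda$ on $(0,1)$ is determined by the measure $\int\kappa(\cdot\mid u)\lambda(\dd u)$ whenever the latter integrates $\min(1,|y|)$. Under (A1), this holds for every non-hierarchical T-SP. It also holds for Poisson scores when $f_\tau(\cdot\,;s,r)$ is the Gamma density with shape $rs$ and rate $r$. Indeed, $\int(1-e^{-x\tau})f_\tau(\tau;s,r)\dd\tau=1-(1+x/r)^{-rs}$, so the Laplace exponent of $\lambda\circ T^{-1}$ is determined.

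\begin{theorem}\label{teo:htsp}
Consider an hT-SP prior, or a T-SP prior with $g=1$, such that (A1) and (A2) hold.
\begin{itemize}
\item[i)] If $g\geq2$ and the $D_j$'s are functions of $n$ and $(K_1,\dots,K_g)$ for all $n$, then $\Psi$ is a Poisson process, and the posterior law of $U_n^m$ depends only on $n$ and $m$.
\item[ii)] If $g\geq2$, the $D_j^{\mathrm{loc}}$'s cannot all be functions of $n$ and $(K_1,\dots,K_g)$ for all $n$.
\item[iii)] If $\rho_0(s)=\alpha s^{-1-\alpha}$, with $\alpha\in(0,1)$, and $\Delta^{-\alpha}\sim\mathrm{Gamma}(c,\theta)$, then
\[
U_n^m\mid\mathrm{sample}\sim\mathrm{NB}\Big(c+k_n,\frac{1+\psi(n)}{1+\psi(n+m)}\Big),
\]
where $\psi(t)=\int_0^1\int(1-e^{-t\cdot y})\kappa(\dd y\mid u)\,\alpha u^{-1-\alpha}\dd u$.
\item[iv)] Let $\kappa$ be identifiable, and let $\zeta^*\leq\infty$ be the essential supremum of $\Delta$. The equivalent conditions of Theorem \ref{teo:main} hold if and only if $\rho_0(s)$ is proportional to $s^{-1-\alpha}$ almost everywhere on $(0,\zeta^*)$, for some $\alpha\in[0,1)$. For $g\geq2$, the hypothesis of i) holds if and only if this is true with $\alpha=0$.
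\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:htsp}. If the posterior law of the number of new traits depends only on $n$ and $(K_1,\dots,K_g)$, then so does $D_j$. Part i) therefore shows that no choice of $\rho_0$, $f_\tau$, $T$ and of the law of $\Delta$ gives a nontrivial solution to the problem. Part iv) requires no smoothness of $\rho_0$, and it does not require $\Delta$ to have full support.

\section{Discussion}\label{sec4}

Under (A1)--(A3), the random multiplicative factor behind the Stable T-SP prior is the only mechanism that produces a prediction rule based on counts of distinct traits. Groups that share traits must use the same factor. This has a practical cost. Under a block-scaled prior, $K_j$ is conditionally Poisson with mean $\gamma_C\psi_C(n_je_j)$ for $j\in C$. For two groups $i$ and $j$ of the same block, $K_i/K_j$ is thus asymptotically equivalent, in probability, to the nonrandom ratio $\psi_C(n_ie_i)/\psi_C(n_je_j)$. A prior that treats this relative richness as unknown must predict from more than the Venn diagram.

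The proof that i) implies ii) in Theorem \ref{teo:main} uses only which observations display which traits. Its conclusion about $\Psi$ therefore holds even if $\pi_A$ is not one-to-one. We have not classified the priors under which some groups share a finite, nonzero number of traits. Section \ref{sec:finite} shows that further prediction rules exist outside (A3).

\appendix

\section{Proofs of the main results}

We use the marking theorem and the multivariate Mecke formula for Poisson processes, and the fact that the law of a Cox process determines that of its directing measure. See Chapters 4, 5 and 13 of \citet{LP17}.

\subsection{Proof of Theorem \ref{teo:post}}\label{app:post}

Condition on $\gamma$, and mark each point of $\Psi$ with its array of scores. The points with mark $a$ form a Poisson process with intensity $L(a\mid y)\sum_C\gamma_C\nu_C(\dd y)$, independently over the countably many arrays $a$. For $a=0$ we have $L(a\mid y)=e^{-n\cdot y}$, which gives $\Psi'$. If $a\neq0$ has its type contained in $C$, the intensity is $\gamma_CL(a\mid y)\nu_C(\dd y)$, and the total masses of these intensities add up to $\gamma_C\psi_C(n)$. No other array occurs.

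Apart from the independent labels, the sample consists of the Poisson counts of the nonzero arrays. Its likelihood is therefore proportional to $\prod_C\gamma_C^{k_C}e^{-\gamma_C\psi_C(n)}$, which gives \eqref{eq:postgamma}. Given the counts, the points are independent draws from the normalized intensities, which gives i). Thinning $\Psi'$ with probability $1-e^{-m\cdot y}$ gives ii). In the Gamma case, the $\gamma_C$'s are a posteriori independent $\mathrm{Gamma}(c_C+k_C,1+\psi_C(n))$ variables, and the last statement follows. \qed

\subsection{Regular laws}\label{app:prelim}

We shall repeatedly use the following consequence of the Weierstrass theorem.
\begin{itemize}
\item[(L)] For any $a\in[0,\infty)^d$, a finite signed measure on $[0,\infty)^d$ is determined by the values of its Laplace transform on $a+\N_0^d$.
\end{itemize}
Let $P$ be a law of $\Psi$ under which $X$ is finite. We write $\sum^{\neq}$ for the sum over the ordered $k$-tuples $(y_1,\dots,y_k)$ of distinct points of $\Psi$, where multiple points count as distinct. Inside this sum, $X'=X-y_1-\dots-y_k$ and $p_{l,j}=1-e^{-y_{l,j}}$. For $k\geq0$ and $t\in[0,\infty)^g$, define
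\[
M_k(H;t)=\E\sum\nolimits^{\neq}H(y_1,\dots,y_k)\,e^{-t\cdot X'} .
\]
Let $\bS=(S_1,\dots,S_k)$ be a list of nonempty subsets of $F$. A \emph{test function} for $\bS$ is a measurable function $\varphi$ of the variables $(y_{l,j}:j\in S_l)$ such that $|\varphi|$ is bounded by a multiple of $\prod_l\prod_{j\in S_l}y_{l,j}$. Set
\[
\varphi_t=\varphi\prod_l\prod_{j\notin S_l}e^{-t_jy_{l,j}},\qquad
B_\bS(\varphi;t)=M_k(\varphi_t;t),\qquad
B^j_\bS(\varphi;t)=M_k(\varphi_t;t+e_j).
\]
We write $B_\bS[w]$ and $B^j_\bS[w]$ when a random factor $w$ is inserted in the expectation. The sum $\sum^{\neq}|\varphi|$ is bounded by a multiple of a power of $|X|$. Hence, if $|X|$ has all moments, $B_\bS(\varphi;\cdot)$ and $B^j_\bS(\varphi;\cdot)$ are Laplace transforms of finite signed measures on $[0,\infty)^g$.

We call $P$ \emph{regular} if (A3) holds, $\E e^{\varepsilon|X|}<\infty$ for some $\varepsilon>0$, and for all $\bS$, $j$ and $t$ there is a number $f_j(\bS;t)$ such that
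\begin{equation}\label{eq:regular}
B^j_\bS(\varphi;t)=f_j(\bS;t)\,B_\bS(\varphi;t)\qquad\text{for all test functions }\varphi .
\end{equation}
If some $S_l$ is not shared, both sides vanish. Otherwise $f_j(\bS;t)$ is unique, and it does not depend on the order of the list.

For $s\in[0,\infty)^g$, let $P^s$ be the law with density proportional to $e^{-s\cdot X}$ with respect to $P$. Directly from the definitions,
\begin{equation}\label{eq:tilt}
B_\bS(\varphi;t)\text{ under }P^s\quad\text{equals}\quad
\frac{1}{\E e^{-s\cdot X}}\,B_\bS\Big(\varphi\prod_l\prod_{j\in S_l}e^{-s_jy_{l,j}};\,t+s\Big)\text{ under }P,
\end{equation}
and the same holds for $B^j_\bS$. Moreover,
\begin{equation}\label{eq:untilt}
\text{if $P^s$ is block-scaled, then so is $P$.}
\end{equation}
Indeed, $e^{s\cdot X}$ is $P^s$-integrable, which forces $\int(e^{s\cdot y}-1)\nu_C(\dd y)<\infty$. Reweighting by $e^{s\cdot X}$ then replaces $\nu_C(\dd y)$ by $e^{s\cdot y}\nu_C(\dd y)$, and replaces $\Pi$ by an equivalent law.

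\begin{lemma}\label{lem:reduce}
If $P$ satisfies (A2), (A3) and condition i) of Theorem \ref{teo:main}, then $P^s$ is regular for $s=(R,\dots,R)$.
\end{lemma}

\begin{proof}
Only \eqref{eq:regular} needs proof. Fix $\bS$ and $j$. Consider a pattern of displayed traits in a sample of size $n\geq s$, with types $\bS$ and all nonzero frequencies at least $R$. Up to a combinatorial factor, its $P$-probability is $B_\bS(\varphi;n)$, where
\begin{equation}\label{eq:pattern}
\varphi=\prod_l\prod_{i\in S_l}p_{l,i}^{m_{i,l}}(1-p_{l,i})^{n_i-m_{i,l}} .
\end{equation}
Up to the same factor, $B^j_\bS(\varphi;n)$ is the probability that this pattern occurs and that $U_n^{e_j}=0$. By condition i), \eqref{eq:regular} holds under $P$ at $t=n$, with one constant for all the functions \eqref{eq:pattern}.

Now let $\varphi=\prod_l\prod_{i\in S_l}p_{l,i}^{m_{i,l}}$ be a monomial with all exponents at least $R$. Let $t$ be an integer vector whose coordinates exceed these exponents. By expanding
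\[
p^m(1-p)^R=p^m(1-p)^R\{p+(1-p)\}^{t_i-m},
\]
we write $\varphi\prod_l\prod_{i\in S_l}(1-p_{l,i})^R$ as a linear combination of functions \eqref{eq:pattern} with $n=t+s$. By \eqref{eq:tilt}, any two such monomials $\varphi$ and $\varphi'$ satisfy, under $P^s$,
\[
B^j_\bS(\varphi;t)\,B_\bS(\varphi';t)=B^j_\bS(\varphi';t)\,B_\bS(\varphi;t)
\]
for all integer vectors $t$ with large coordinates. Both sides are Laplace transforms of finite measures, so by (L) the identity holds for all $t$.

Fix $t$, and let $\varphi'$ have all exponents equal to $R$. If $B_\bS(\varphi';t)=0$, both sides of \eqref{eq:regular} vanish. Otherwise, the finite measures $B^j_\bS(\varphi'\,\cdot\,;t)$ and $B_\bS(\varphi'\,\cdot\,;t)$ have proportional moments in the bounded variables $p_{l,i}$. They are therefore proportional, and this gives \eqref{eq:regular}.
\end{proof}

We record four properties of a regular law $P$.

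\smallskip\noindent
\emph{(P1) Splitting.} Insert $1=e^{-y_{l,j}}+p_{l,j}$ for each $l$ with $j\notin S_l$. This gives
\[
B^j_\bS(\varphi;t)=\sum_{I\subseteq\{l:\,j\notin S_l\}}B_{\bS^I}\Big(\varphi\prod_{l\in I}e^{-t_jy_{l,j}}p_{l,j};\,t+e_j\Big),
\]
where $\bS^I$ is obtained by adding $j$ to $S_l$ for $l\in I$. The same holds with a factor $w$.

\smallskip\noindent
\emph{(P2) Differentiation.} Since $X'_j$ is the sum of $y_j$ over the remaining points,
\[
-\partial_{t_j}M_k(H;t)=M_{k+1}(H\otimes y_je^{-t\cdot y};t).
\]
This uses only the finiteness of the moments of $|X|$.

\smallskip\noindent
\emph{(P3) Vanishing.} Suppose that $j\in S_l$ for all $l$, and that $B_\bS(\varphi;t)=0$. Then this remains true when $t_j$ is replaced by any nonnegative number. Indeed, in this case $B^j_\bS(\varphi;t)=B_\bS(\varphi;t+e_j)$. By \eqref{eq:regular}, $B_\bS(\varphi;t+me_j)=0$ for all $m\in\N_0$, and (L) applies.

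\smallskip\noindent
\emph{(P4) Stability.} The laws $P^s$ are regular, by \eqref{eq:tilt}. The projection of $\Psi$ on a nonempty set $S$ of coordinates, with zero points discarded, has a regular law: take $t_j=0$ for $j\notin S$. Finally, let $F$ be shared, and let $\phi=\prod_{j\in F}(1-e^{-y_j})$. The law $P_\phi$ proportional to $\E\sum_k\phi(Y_k)\mathbf 1\{\Psi-\delta_{Y_k}\in\cdot\}$ is regular. Indeed, up to one constant, its functionals $B_\bS(\varphi;t)$ and $B^j_\bS(\varphi;t)$ are the functionals $B_{F,\bS}(\phi\otimes\varphi;t)$ and $B^j_{F,\bS}(\phi\otimes\varphi;t)$ of $P$. In all three cases (A3) and the existence of an exponential moment are inherited.

\subsection{A criterion for block-scaled priors}

Let $\bC=(C_1,\dots,C_k)$ be a list of blocks. A \emph{$\bC$-monomial} is a function $H=\prod_l\prod_{j\in C_l}p_{l,j}^{m_{j,l}}$ with at least one positive exponent for each $l$. These monomials determine measures on $\prod_lE^{C_l}$ that integrate them. To see this, multiply the measure by the positive function $\prod_l\sum_{j\in C_l}p_{l,j}$ and use the Weierstrass theorem.

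\begin{lemma}\label{lem:product}
Assume (A3), and that $\E e^{\varepsilon|X|}<\infty$ for some $\varepsilon>0$. Suppose that, for all $\bC$, $j$ and $t\in\N_0^g$, the ratio $M_k(H;t+e_j)/M_k(H;t)$ is the same for all $\bC$-monomials $H$. Then $P$ is block-scaled.
\end{lemma}

\begin{proof}
Let $\alpha_\bC$ be the restriction of the factorial moment measure $M_k(\cdot\,;0)$ to $\prod_lE^{C_l}$. It is nonzero by (A3). For $\bC$-monomials $H$ and $H'$, the hypothesis gives $M_k(H;t)\alpha_\bC(H')=M_k(H';t)\alpha_\bC(H)$ for integer $t$, and then for all $t$ by (L). Thus $M_k(\cdot\,;t)=Q_\bC(t)\alpha_\bC$ on $\prod_lE^{C_l}$, for a positive function $Q_\bC$. Summing (P2) over the groups $j$ of a block $C$ gives
\[
-\sum_{j\in C}\partial_{t_j}Q_\bC(t)\;\alpha_\bC(H)=Q_{\bC,C}(t)\;\alpha_{\bC,C}(H\otimes|y|e^{-t\cdot y}).
\]
By (L), the measure $\beta=\alpha_{\bC,C}(H\otimes\cdot)/\alpha_\bC(H)$ does not depend on $H$. Hence $\alpha_{\bC,C}=\alpha_\bC\otimes\beta$.

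Let $\nu_C=\alpha_{(C)}$. We claim that $\alpha_\bC=w_\bC\,\nu_{C_1}\otimes\dots\otimes\nu_{C_k}$ for constants $w_\bC$. If this holds for lists of length $k\geq1$, then $\alpha_{\bC,C}$ is proportional to $\nu_{C_1}\otimes\dots\otimes\nu_{C_k}\otimes\beta$. The same formula for the list with its last two entries exchanged shows that $\beta$ is proportional to $\nu_C$. This proves the claim.

Let $N^C_\delta$ be the number of points in $E^C$ with $|y|>\delta$. Its mean $b^C_\delta$ is finite, and it tends to infinity as $\delta\downarrow0$, by (A3). Since
\[
\E N^C_\delta N^C_{\delta'}=w_{(C,C)}b^C_\delta b^C_{\delta'}+\min(b^C_\delta,b^C_{\delta'}),
\]
the ratio $N^C_\delta/b^C_\delta$ converges in $L^2$ to some $\gamma_C$. Expanding powers in factorial powers shows that $\E\prod_lN^{C_l}_\delta/b^{C_l}_\delta\to w_\bC$ for every $\bC$. In particular all moments stay bounded, so that $w_\bC=\E\prod_l\gamma_{C_l}$. Therefore $\Psi$ has the same factorial moment measures as the Cox process directed by $\sum_C\gamma_C\nu_C$. Counts in $\{|y|>\delta\}$ are at most $|X|/\delta$, so they have an exponential moment, and their joint laws are determined by their moments. The two processes thus have the same law. Finally, (A3) forces $\gamma_C>0$ a.s.
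\end{proof}

\subsection{Scales of shared sets}

For a shared set $S$, let $N_S(\delta)$ be the number of points of $\Psi$ with $y_j>\delta$ for all $j\in S$. An a.s.\ positive random variable $\gamma$ is a \emph{scale} of $S$ if $N_S(\delta)/b(\delta)\to\gamma$ in $L^2$ as $\delta\downarrow0$, for some nonrandom $b(\delta)\to\infty$. A scale is unique up to a constant factor, and a scale under $P$ is also a scale under $P^s$. Under a regular block-scaled law, $\gamma_C$ is a scale of each shared $S\subseteq C$, because $N_S(\delta)$ is conditionally Poisson with mean $\gamma_C\nu_C(\min_{j\in S}y_j>\delta)$.

The next lemma says that observing one more trait of type $S$ has the same effect on prediction as reweighting the prior by the scale of $S$.

\begin{lemma}\label{lem:rare}
Let $P$ be regular, and let $\gamma$ be a scale of $S$. Fix $t$, and set
\[
\chi_\delta(y)=b(\delta)^{-1}\prod_{i\in S}e^{-t_iy_i}\mathbf 1\{y_i>\delta\}.
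\]
For every list $\bS$ and test function $\varphi$, as $\delta\downarrow0$,
\[
B_{\bS,S}(\varphi\otimes\chi_\delta;t)\to B_\bS[\gamma](\varphi;t),\qquad
B^j_{\bS,S}(\varphi\otimes\chi_\delta;t)\to B^j_\bS[\gamma](\varphi;t).
\]
Consequently,
\begin{equation}\label{eq:weighted}
B^j_\bS[\gamma](\varphi;t)=f_j((\bS,S);t)\,B_\bS[\gamma](\varphi;t).
\end{equation}
\end{lemma}

\begin{proof}
Fix $y_1,\dots,y_k$, and sum over the last point. In the first expression, this multiplies $\varphi_te^{-t\cdot X'}$ by $N'/b(\delta)$. Here $N'$ counts the remaining points with $\min_{i\in S}y_i>\delta$, so that $|N'-N_S(\delta)|\leq k$. In the second expression, it multiplies $\varphi_te^{-(t+e_j)\cdot X'}$ by $N''/b(\delta)$, where $N''$ is the sum of $e^{y_j}$ over the same points. We have $0\leq N''-N'\leq e^{X'_j}-1$. In both cases, replacing $N'$ or $N''$ by $N_S(\delta)$ causes an error of at most $(k+1)\,\E\sum^{\neq}|\varphi|/b(\delta)$. The limits follow because $\sum^{\neq}|\varphi|\in L^2$, and \eqref{eq:weighted} then follows from \eqref{eq:regular}.
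\end{proof}

The following lemma is the key step.

\begin{lemma}\label{lem:top}
Let $g\geq2$, and assume that every regular law with $g-1$ groups is block-scaled. Let $P$ be a regular law with $g$ groups, for which $F$ is shared. Then $S=\{1,\dots,g-1\}$ has a scale $\gamma$, and $\gamma$ is a scale of $F$ under $P^{e_g}$.
\end{lemma}

\begin{proof}
By (P4) and the assumption, the projection of $\Psi$ on $S$ is block-scaled with one block. Hence $S$ has a scale $\gamma$. Choose $\delta_i\downarrow0$ along which the convergence is almost sure, and take $\gamma=\limsup_iN_S(\delta_i)/b(\delta_i)$. This function of $\Psi$ is unchanged by the deletion of a point.

Consider the three laws $P$, $P^{e_g}$ and $P_*=(P_\phi)^{e_g}$, which are regular by (P4). Under each of them, the projection on $S$ is block-scaled, and $N_S(\delta_i)/b(\delta_i)\to\gamma\in(0,\infty)$ a.s. Its random factor is therefore a constant multiple of $\gamma$. So, given $\gamma$, the projection is Poisson with intensity $\gamma\nu_0$, $\gamma\nu_1$ and $\gamma\nu_*$, respectively, for three nonrandom measures.

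Write $t=(u,s)$, with $u\in[0,\infty)^{S}$, and set $V_a(t)=\E[\gamma^ae^{-t\cdot X}]$. Let $\chi=\prod_{i\in S}(1-e^{-y_i})$, so that $\phi=\chi\,(1-e^{-y_g})$. For $s\in\{0,1\}$, the Mecke formula gives
\begin{equation}\label{eq:mecke}
\begin{split}
B_S[\gamma^a](\chi;(u,s))&=V_{a+1}(u,s)\,\nu_s(\chi),\qquad a=0,1,\\
B_{S,S}(\chi\otimes\chi;(u,s))&=V_2(u,s)\,\nu_s(\chi)^2 .
\end{split}
\end{equation}

\emph{Step 1: one trait of type $F$.} Apply \eqref{eq:weighted} to the empty list. Then apply it to the list $(S)$ with $\varphi=\chi_\delta$, and let $\delta\downarrow0$ as in Lemma \ref{lem:rare}, using $\gamma\in L^2$. This yields
\begin{equation}\label{eq:fg}
f_g((S);t)=\frac{V_1(t+e_g)}{V_1(t)},\qquad f_g((S,S);t)=\frac{V_2(t+e_g)}{V_2(t)}.
\end{equation}
For $a=0,1$, (P1) gives
\[
B^g_S[\gamma^a](\chi;(u,0))=B_S[\gamma^a](\chi;(u,1))+B_F[\gamma^a](\phi;(u,1)).
\]
By \eqref{eq:regular}, \eqref{eq:weighted}, \eqref{eq:mecke} and \eqref{eq:fg}, the left side equals $V_{a+1}(u,1)\nu_0(\chi)$. With $d=\nu_0(\chi)-\nu_1(\chi)$, we obtain
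\begin{equation}\label{eq:oneF}
B_F[\gamma^a](\phi;(u,1))=d\,V_{a+1}(u,1),\qquad a=0,1 .
\end{equation}
Since $F$ is shared, $d>0$.

\emph{Step 2: two traits of type $F$.} Let $\E_*$ denote expectation under $P_*$, and let $X_S=(X_i)_{i\in S}$. By \eqref{eq:oneF},
\[
\E_*[\gamma^ae^{-u\cdot X_S}]=V_{a+1}(u,1)/V_1(0,1),\qquad a=0,1 .
\]
For $i\in S$, the Mecke formula under $P_*$ and under $P^{e_g}$ gives
\begin{align*}
-\partial_{u_i}\E_*[e^{-u\cdot X_S}]&=\E_*[\gamma e^{-u\cdot X_S}]\int y_ie^{-u\cdot y}\nu_*(\dd y),\\
-\partial_{u_i}V_1(u,1)&=V_2(u,1)\int y_ie^{-u\cdot y}\nu_1(\dd y).
\end{align*}
The two integrals must therefore agree for all $u$ and $i$, so $\nu_*=\nu_1$ by (L). One more application of the Mecke formula under $P_*$ gives
\[
B_{F,S}(\phi\otimes\chi;(u,1))=d\,V_1(0,1)\,\E_*[\gamma e^{-u\cdot X_S}]\,\nu_*(\chi)=d\,V_2(u,1)\,\nu_1(\chi).
\]
By (P1) and symmetry,
\[
B^g_{S,S}(\chi\otimes\chi;0)=B_{S,S}(\chi\otimes\chi;e_g)+2B_{F,S}(\phi\otimes\chi;e_g)+B_{F,F}(\phi\otimes\phi;e_g).
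\]
The left side is $V_2(e_g)\nu_0(\chi)^2$, by \eqref{eq:regular}, \eqref{eq:mecke} and \eqref{eq:fg}. Hence
\begin{equation}\label{eq:twoF}
B_{F,F}(\phi\otimes\phi;e_g)=V_2(e_g)\{\nu_0(\chi)^2-\nu_1(\chi)^2-2d\,\nu_1(\chi)\}=d^2\,V_2(e_g).
\end{equation}

\emph{Step 3: other test functions.} Let $\eta$ be a test function for $(F)$ with $B_F(\eta;e_g)=0$. We claim that, for $J=\{1,\dots,i\}$ with $1\leq i\leq g$,
\begin{equation}\label{eq:vanish}
B_{F,J}(\eta\otimes\xi;t)=0\qquad\text{for all $t$ and all test functions $\xi$ for $(J)$.}
\end{equation}
Applying (P3) to each coordinate in turn gives $B_F(\eta;t)=0$ for all $t$. By (P2), $B_{F,\{1\}}(\eta\otimes y_1e^{-ay_1};t)=0$ whenever $t_1=a>0$. By (P3), this holds for all $t$ and all $a>0$. Then (L), in the variable $a$, gives \eqref{eq:vanish} for $J=\{1\}$.

Suppose that \eqref{eq:vanish} holds for $J$, and let $i\notin J$. By \eqref{eq:regular}, $B^i_{F,J}(\eta\otimes\xi;t)=0$. By (P1),
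\[
B_{F,J\cup\{i\}}\big(\eta\otimes\xi\,e^{-ay_i}(1-e^{-y_i});t\big)=0
\]
whenever $a\geq0$ and $t_i=a+1$. Since $i$ belongs to both types, (P3) removes the restriction on $t_i$. As $\xi$ and $a$ are arbitrary, (L) gives \eqref{eq:vanish} for $J\cup\{i\}$. The claim follows. Taking $J=S$ and $\xi=\chi_\delta$ in Lemma \ref{lem:rare}, and then taking $J=F$, we get
\begin{equation}\label{eq:null}
B_F[\gamma](\eta;e_g)=0,\qquad B_{F,F}(\eta\otimes\cdot\,;e_g)=0 .
\end{equation}

\emph{Step 4: a law of large numbers.} Write $N=N_F(\delta)$, $V_a=V_a(e_g)$ and $\lambda=\E[e^{-X_g}N]/V_1$. Since $F$ is shared, $\lambda\to\infty$ as $\delta\downarrow0$. By \eqref{eq:oneF}, the test function
\[
\eta=e^{-y_g}\mathbf 1\{\min\nolimits_jy_j>\delta\}-(\lambda/d)\,\phi
\]
satisfies $B_F(\eta;e_g)=0$. From \eqref{eq:oneF}, \eqref{eq:twoF}, \eqref{eq:null} and the symmetry of $B_{F,F}$,
\[
\E[e^{-X_g}\gamma N]=\lambda V_2,\qquad \E[e^{-X_g}N(N-1)]=\lambda^2V_2 .
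\]
Therefore $\E[e^{-X_g}(N/\lambda-\gamma)^2]=V_1/\lambda\to0$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{teo:main}}\label{app:main}

Theorem \ref{teo:post} shows that ii) implies iii). Condition iii) implies i), because the Venn diagram determines the block totals. To show that i) implies ii), it suffices, by Lemma \ref{lem:reduce} and \eqref{eq:untilt}, to prove that \emph{every regular law is block-scaled}. We use induction on $g$. For $g=1$, \eqref{eq:regular} is the hypothesis of Lemma \ref{lem:product}.

Let $g\geq2$, let $P$ be regular, and let $P'=P^{(1,\dots,1)}$. If $S\neq F$ is shared, then the projection on $S$ is block-scaled with one block, by (P4) and the induction hypothesis. Thus $S$ and its singletons have a common scale under $P$, and hence under $P'$. If $F$ is shared, apply Lemma \ref{lem:top} with each group in the role of the last one. It shows that $F$ and all its singletons have a common scale under $P'$. Blocks are connected, and scales are unique up to constants. So, under $P'$, all the shared subsets of a block $C$ have a common scale $\gamma_C$.

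We now work under the regular law $P'$. Let $\bS$ be a list of shared sets, and let $S\subseteq C$ be shared. Apply \eqref{eq:weighted} with $\varphi=\prod_l\prod_{i\in S_l}p_{l,i}$. This gives
\[
f_j((\bS,S);t)=B^j_\bS[\gamma_C](\varphi;t)\big/B_\bS[\gamma_C](\varphi;t),
\]
which depends on $S$ only through $C$. By symmetry, on lists of shared sets, $f_j(\bS;t)$ depends only on the list $\bC$ of the blocks containing them. Denote its value by $f_j(\bC;t)$.

Let $H$ be a $\bC$-monomial. For each $l$ and each $i\in C_l$ with exponent zero, multiply $H$ by $1=(1-e^{-t_iy_{l,i}})+e^{-t_iy_{l,i}}$, and expand. On tuples of points of $\Psi$, this writes $H$ a.s.\ as a finite sum of functions $\varphi_t$, each with types $S_l\subseteq C_l$. Terms with a type that is not shared vanish a.s. Summing \eqref{eq:regular} over the other terms gives $M_k(H;t+e_j)=f_j(\bC;t)M_k(H;t)$. By Lemma \ref{lem:product}, $P'$ is block-scaled, and by \eqref{eq:untilt} so is $P$. \qed

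\subsection{Proof of Corollary \ref{cor:groups}}\label{app:cor}

Suppose that $\gamma_C$ is constant for all blocks with at least two groups. Then \eqref{eq:postgamma} involves the sample only through the totals of the one-group blocks, which are among the $K_j$'s. This proves sufficiency.

Conversely, the $K_j$'s are functions of the Venn diagram, so the prior is block-scaled by Theorem \ref{teo:main}. Let $C$ contain a shared pair, say $\{1,2\}$. Consider a sample with a single trait, of type $\{1,2\}$, and a sample with exactly two traits, of types $\{1\}$ and $\{2\}$. Both have positive probability, and they have the same $K_j$'s. By Theorem \ref{teo:post}, their values of $1-D_1$ are $q_1$ and $q_2$, respectively, where
\begin{equation}\label{eq:q}
q_a=\frac{\int\gamma_C^ae^{-b\gamma_C}\,\Pi_n(\dd\gamma)}{\int\gamma_C^a\,\Pi_n(\dd\gamma)},\qquad
\Pi_n(\dd\gamma)=e^{-\sum_{C'}\gamma_{C'}\psi_{C'}(n)}\,\Pi(\dd\gamma),
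\end{equation}
and $b=\psi_C(n+e_1)-\psi_C(n)>0$. The difference $q_2-q_1$ is a positive multiple of the covariance of $\gamma_C$ and $e^{-b\gamma_C}$ under the law proportional to $\gamma_C\Pi_n(\dd\gamma)$. Hence $q_2\leq q_1$, with equality only if $\gamma_C$ is a.s.\ constant. \qed

\section{Proof of Theorem \ref{teo:htsp}}\label{app:htsp}

By Section \ref{sec:review}, (A3) holds with a single block. Part i) follows from Corollary \ref{cor:groups}. Part iii) follows from \eqref{eq:nuzeta} and Theorem \ref{teo:post}, with $\gamma=\theta\Delta^{-\alpha}\sim\mathrm{Gamma}(c,1)$.

\emph{Part ii).} Suppose that the $D_j^{\mathrm{loc}}$'s are functions of $n$ and $(K_1,\dots,K_g)$. On samples whose traits all have type $F$, we have $D_j=D^{\mathrm{loc}}_j$, so $D_j$ is a function of $n$ and $k_n$ there. The proof of Lemma \ref{lem:reduce} treats each list separately. With $R=1$, it gives \eqref{eq:regular} under $P^{(1,\dots,1)}$ for the lists $(F,\dots,F)$. All the points of $\Psi$ lie in $(0,\infty)^g$, so this says that the measures $M_k(\cdot\,;t+e_j)$ and $M_k(\cdot\,;t)$ are proportional. By Lemma \ref{lem:product} and \eqref{eq:untilt}, the prior is block-scaled.

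Take the two samples of Appendix \ref{app:cor}. For the first, $1-D_1^{\mathrm{loc}}=q_1$, with $q_a$ as in \eqref{eq:q}. For the second, the next observation must also miss the trait of type $\{2\}$. By Theorem \ref{teo:post}, its rate $Y^*$ in group $1$ is a posteriori positive and independent of $\gamma$ and $\Psi'$. Thus $1-D_1^{\mathrm{loc}}=q_2\,\E e^{-Y^*}<q_2\leq q_1$, a contradiction.

\emph{Part iv).} If $\rho_0(s)$ is proportional to $s^{-1-\alpha}$ on $(0,\zeta^*)$, then \eqref{eq:nuzeta} shows that the prior is block-scaled with $\gamma=\Delta^{-\alpha}$. Since $\Delta$ has a density, $\gamma$ is constant exactly when $\alpha=0$. In view of Corollary \ref{cor:groups}, it remains to show that a block-scaled prior forces this form of $\rho_0$.

The law of a Cox process determines that of its directing measure. Hence the measures $\Lambda_\zeta$ are mutually proportional for $\zeta$ in a Borel set that contains $\Delta$ a.s. Let $\mathcal Z$ be the logarithm of this set. It has positive Lebesgue measure, and $\sup\mathcal Z\geq\log\zeta^*$. Put $\sigma(x)=e^x\rho_0(e^x)$. This function is locally integrable, and it has infinite integral on every left half-line. By identifiability, the functions $\sigma(\cdot+z)$, $z\in\mathcal Z$, are mutually proportional almost everywhere on $(-\infty,0)$.

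Choose $z_0\in\mathcal Z$ such that $\mathcal Z\cap[z_0,\infty)$ has positive measure. By Steinhaus' theorem, the differences of elements of this set cover an interval $[0,\varepsilon)$. So, for each $a\in[0,\varepsilon)$, there is $c(a)>0$ such that
\[
\sigma(x+a)=c(a)\,\sigma(x)\qquad\text{for almost all }x<z_0 .
\]
Integrating over a bounded interval of positive $\sigma$-mass shows that $c$ is continuous. Also, $c(a+a')=c(a)c(a')$ for $a+a'<\varepsilon$. Thus $c(a)=e^{-\alpha a}$ for some real $\alpha$. The function $e^{\alpha x}\sigma(x)$ is then invariant under all small translations, so it is almost everywhere constant on $(-\infty,z_0)$. By proportionality, the same holds on $(-\infty,z)$ for every $z\in\mathcal Z$. Hence $\rho_0(s)$ is proportional to $s^{-1-\alpha}$ almost everywhere on $(0,\zeta^*)$. The conditions $\int\rho_0(s)\dd s=\infty$ and $\int\min(1,s)\rho_0(s)\dd s<\infty$ give $0\leq\alpha<1$. \qed

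\end{document}
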